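# Collective oscillations outgrow the balanced regime in the Fokker–Planck mean field of homogeneous QIF networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse balanced networks of quadratic integrate-and-fire (QIF) neurons develop collective oscillations at large in-degree $K$. Bi, di Volo and Torcini (2021) left open what becomes of these oscillations as $K\to\infty$. We study this question in the Fokker–Planck mean field of a homogeneous network with instantaneous synapses. The network is purely inhibitory, or consists of statistically identical excitatory and inhibitory neurons with dominant inhibition. The drive and couplings are otherwise arbitrary, and the initial phase density is smooth and positive. We prove three results. First, a firing rate that stays forever between two fixed positive constants ends up within $O(K^{-1/2})$ of the balanced rate. Thus no periodic, quasi-periodic or chaotic oscillation of finite amplitude survives in such a band. Second, for every $K$-independent initial density whose rate differs from the balanced one, the amplitude follows an explicit scalar equation in the slow time $t/\sqrt K$, which blows up at a finite time $T_*$. Third, at time $(T_*+o(1))\sqrt K$ these solutions reach cycles with $1/2+o(1)$ spikes per neuron and a mean rate of order $K^{1/4}$. The later evolution is not determined. The main tool is a bound on the shape of the voltage density that does not depend on the input current.

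**Keywords:** balanced networks, quadratic integrate-and-fire neurons, collective oscillations, Fokker–Planck equation, neural mass models

## 1 Introduction

A cortical neuron receives thousands of synaptic inputs, yet it fires slowly and irregularly. The theory of the balanced state explains this by a cancellation (van Vreeswijk and Sompolinsky, 1996). Each neuron has $K$ inputs of strength $1/\sqrt K$ and a drive of order $\sqrt K$, and the population rate adjusts until inhibition offsets the drive. The most basic prediction is that the rate remains of order one as $K\to\infty$.

In QIF networks with instantaneous synapses, collective oscillations (COs) with frequency of order $K^{1/4}$ appear at large $K$ (di Volo and Torcini, 2018). They are sustained by current fluctuations, which the neural mass model of Montbrió et al. (2015) omits; Ratas and Pyragas (2019) found a related effect of external noise. Di Volo et al. (2022) described the fluctuations by a self-consistent Fokker–Planck equation. They solved its stationary problem and studied the onset and growth of COs numerically. Goldobin et al. (2024, 2025) added shot noise and carried out linear and weakly nonlinear stability analyses. These methods do not control solutions far from the stationary state, or over times that diverge with $K$.

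Bi et al. (2021) asked whether the COs of excitatory-inhibitory (E-I) networks survive as $K\to\infty$. Their simulations suggested a vanishing amplitude together with a growing excess of inhibition, but they regarded the evidence as inconclusive.

Here we treat the homogeneous Fokker–Planck model, for one inhibitory population or for statistically identical E and I populations. Oscillations confined forever to a fixed band of rates do vanish as $K\to\infty$. However, solutions that start from a fixed smooth positive density with any rate other than the balanced one leave every such band. We find the law by which their amplitude grows and the time at which it diverges. We then follow them until their mean rate is half that of an uncoupled neuron. No weak-noise assumption is made, so the fluctuation-driven regime is included.

Several ingredients are borrowed. Identical noiseless neurons move by Möbius maps (Marvel et al., 2009). Expansions at large voltage were used by Fourcaud-Trocmé et al. (2003), and expansions about the Lorentzian by Goldobin et al. (2021). Quantile functions with a spike-count clock appear in Carrillo et al. (2024). We also use an inequality of Lasota–Yorke type (1973), a support argument in the manner of Stroock and Varadhan (1972), and adiabatic invariants (Arnold, 1989).

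Section 2 introduces the model and rewrites it as an exact neural mass model with a shape factor. Section 3 states and proves the results, and Section 4 discusses their scope.

## 2 Model and Dynamical Indicators

### 2.1 Network model and mean field

Each neuron obeys $\dot v=v^2+\sqrt K I$ between inputs, fires at $v=+\infty$ and restarts at $-\infty$. It has $K$ excitatory and $K$ inhibitory inputs, whose spikes change $v$ by $g_e/\sqrt K$ and $-g_i/\sqrt K$. Both populations have the same parameters and the same initial density. We fix
$$I>0,\qquad g=g_i-g_e>0,\qquad \sigma^2=g_e^2+g_i^2 .$$
The case $g_e=0$ is the inhibitory network. The standard diffusion approximation (Brunel, 2000; di Volo et al., 2022) gives
$$\partial_tP+\partial_v[(v^2+A)P]=\mathcal D\,\partial_v^2P,\qquad \nu=\lim_{|v|\to\infty}v^2P,\tag{1}$$
$$A=\sqrt K\,(I-g\nu),\qquad \mathcal D=\sigma^2\nu/2 .\tag{2}$$
All results concern these equations. The balanced rate is $I/g$, while an uncoupled neuron fires at rate $\nu_0=K^{1/4}\sqrt I/\pi$.

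We consider densities that are *regular*, meaning smooth and positive on the circle $\mathbb R/\pi\mathbb Z$ in the angle defined by $v=-\cot\varphi$. For given continuous $A$ and $\mathcal D\ge0$, the solution of (1) is the average of the images of $P(0)$ under the random Möbius flow $dv=(v^2+A)dt+\sqrt{2\mathcal D}\,dB$. It therefore stays regular. By Duhamel's formula, the map from the rate inserted in (2) to the rate produced by (1) is a contraction for short times. Hence (1)–(2) has a unique solution, which continues as long as $\nu$ is bounded.

### 2.2 Indicators

We measure the amplitude of an oscillation by
$$\mathcal A(t)=\frac{\dot\nu^2}{8g\sqrt K\,\nu^3}+\frac12\Big[\log\frac{g\nu}{I}+\frac{I}{g\nu}-1\Big].$$
It is nonnegative and vanishes only when $\nu=I/g$ and $\dot\nu=0$. For $E>0$ define
$$M_j(E)=\int\frac{X^j\,dX}{\sqrt{2E+1-2\log X-X^{-2}}},\qquad \Psi(E)=\frac{M_2M_{-4}}{M_0M_{-2}}-1,$$
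where the integral runs over the interval on which the root is real. Since $X^2$ increases and $X^{-4}$ decreases, Chebyshev's covariance inequality gives $\Psi>0$.

A *cycle* is the interval between two consecutive local maxima of $\nu$. The integral of $\nu$ over a cycle is its number of spikes per neuron.

### 2.3 An exact neural mass model with a shape factor

Define the quantile function $Y(\xi,t)$ by $\pi\int_{-\infty}^YP\,dv=\xi$. With $R=\pi\nu$, regularity gives $Y=-R/\xi+V+O(\xi)$, which defines $V$. Put
$$\psi=(R/Y_\xi)^{1/2},\qquad q=-\psi_{\xi\xi}/\psi .$$
Then $2q$ is the Schwarzian derivative of $Y$, and it is smooth and $\pi$-periodic. Both $\psi$ and $\psi Y$ are antiperiodic solutions of $\psi_{\xi\xi}+q\psi=0$, and $\psi(0)=0$, $\psi_\xi(0)=1$. Lorentzian densities have $q\equiv1$.

We call $q$ the *shape*, and set
$$b=q(0),\qquad c=q_\xi(0),\qquad d\tau=R\,dt,\qquad D=\mathcal D/R^3 .$$
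A prime always denotes $d/d\tau$.

**Lemma 1.** *For arbitrary continuous $A(t)$ and $\mathcal D(t)>0$, solutions of (1) satisfy*
$$\dot R=2RV,\qquad \dot V=V^2+A-bR^2,\tag{3}$$
$$q_\tau+q_\xi=D\big[\psi^4q_{\xi\xi}+12\psi^3\psi_\xi q_\xi-6(\psi_\xi^4-6q\psi^2\psi_\xi^2+q^2\psi^4)\big].\tag{4}$$
*In particular,*
$$b'=-6D-c,\qquad c'=-q_{\xi\xi}(0).\tag{5}$$

*Proof.* Put $a=\psi^2$. Integrating (1) in $v$ gives
$$Y_t+RY_\xi=Y^2+A-(\mathcal D/R)\,a_\xi .$$
Insert $Y=-R/\xi+V+Rb\,\xi/3+O(\xi^2)$. The orders $\xi^{-1}$ and $\xi^0$ give (3).

A variation $\delta Y=GY_\xi$ changes $q$ by $\frac12\mathcal SG$, where $\mathcal S=\partial_\xi^3+4q\partial_\xi+2q_\xi$. The Möbius term $Y^2+A$ leaves $q$ unchanged. Hence $q_\tau+q_\xi=-\frac D2\mathcal S(aa_\xi)$. Using $\mathcal Sa=0$, we find
$$\mathcal S(aa_\xi)=-2a^2q_{\xi\xi}-12aa_\xi q_\xi-12qa_\xi^2+3a_{\xi\xi}^2 .$$
Substituting $a_{\xi\xi}=2\psi_\xi^2-2q\psi^2$ gives (4). Equation (4) and its $\xi$-derivative at $\xi=0$ give (5). ∎

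For $b=1$, (3) is the model of Montbrió et al. (2015) for identical neurons. Now impose (2) and put
$$\Lambda=\frac{g\sqrt K}{\pi},\qquad \eta=\frac{\pi^2I}{g^2\sqrt K},\qquad \mu=\frac{\sigma^2g^2}{2\pi^3I^2},\qquad R=\Lambda Z^2 .$$
Then (3) becomes
$$Z''+bZ+\frac1Z=\frac{\eta}{Z^3},\qquad D=\frac{\mu\eta^2}{Z^4},\qquad dt=\frac{d\tau}{\Lambda Z^2}.\tag{6}$$
The limit $K\to\infty$ is the limit $\eta\to0$ at fixed $\mu$.

## 3 Results

### 3.1 Main statements

The following theorems concern regular solutions of (1)–(2), for any fixed $I,g,\sigma>0$.

**Theorem 1 (bounded oscillations vanish).** *Let $0<\nu_1<\nu_2$. There are $C$ and $K_0$, depending only on $I,g,\sigma,\nu_1,\nu_2$, with the following property. If $K\ge K_0$ and a solution satisfies $\nu_1\le\nu(t)\le\nu_2$ for all $t\ge0$, then*
$$\limsup_{t\to\infty}|\nu(t)-I/g|\le C/\sqrt K .$$

**Theorem 2 (growth law).** *Fix a regular initial density, independent of $K$, with $\varrho=g\nu(0)/I\ne1$. Let*
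$$\frac{dE}{dT}=\frac{3\sigma^2}{2g}\,\Psi(E),\qquad E(0)=\tfrac12\big(\log\varrho+\varrho^{-1}-1\big).\tag{7}$$
*Then $E$ diverges at the finite time*
$$T_*=\frac{2g}{3\sigma^2}\int_{E(0)}^\infty\frac{dE}{\Psi(E)} .$$
*For each $T<T_*$ and all large $K$, the solution exists on $[0,T\sqrt K]$, and uniformly there*
$$\mathcal A(t)=E(t/\sqrt K)+O(K^{-1/2}).$$

**Theorem 3 (loss of balance).** *Take the initial density of Theorem 2 and any $\theta\in(0,1/2]$. For large $K$ the solution has a cycle $[t_K,\bar t_K]$ such that, as $K\to\infty$,*
$$\frac{t_K}{\sqrt K}\to T_*,\qquad \nu_0\,(\bar t_K-t_K)\to1,\qquad \int_{t_K}^{\bar t_K}\nu\,dt\to\theta .$$

On this cycle the mean rate is asymptotic to $\theta\nu_0$, and the mean input current $A$ is negative and of order $K^{3/4}$. The time $T_*$ depends on the initial density only through its firing rate.

Below, constants never depend on $K$, and $x\asymp y$ means that $x/y$ lies between two positive constants.

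### 3.2 The shape stays bounded

The current $A$ is of order $\sqrt K$ and acts for a time of order $\sqrt K$. We therefore need estimates that do not involve it.

A *frame* is a pair $(v_0,S)$ with $S>0$. It defines an angle by $v=v_0-S\cot\varphi$ and a density $p=\pi P\,dv/d\varphi$ of mean one on $\mathbb R/\pi\mathbb Z$. Changes of frame are the Möbius maps that fix the spike point $\varphi=0$. Every Möbius map of the circle is a change of frame followed by a rotation. Let $|P|_k$ be the infimum of $\|p\|_{H^k}$ over all frames.

**Proposition 2.** *Let $P$ solve (1) with arbitrary continuous $A(t)$ and $\mathcal D(t)>0$, and let $k\ge1$.*

*(a) At all times $|P(t)|_k\le C_k|P(0)|_k$, where $C_k$ depends only on $k$.*

*(b) As long as $0<D_1\le D\le D_2$, the norm $\|q\|_{C^k}$ is bounded in terms of $k,D_1,D_2$ and $P(0)$. Once $\tau$ exceeds a value depending on these data, the bound is independent of $P(0)$.*

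*Proof.* Let the frame move so that $v_0+iS$ solves $\dot v=v^2+A$. Put $d\vartheta=S\,dt$ and $f=p|_{\varphi=0}$. Then $R=Sf$, and (1) becomes
$$p_\vartheta+p_\varphi=Df^3L_0p,\qquad d\tau=f\,d\vartheta,\tag{8}$$
where $L_\zeta p=\partial_\varphi\big(a\,\partial_\varphi(ap)\big)$ with $a=\sin^2(\varphi-\zeta)$.

A *step* is an interval over which $\kappa=\int Df^3d\vartheta$ grows from $0$ to $1$. We reset $\vartheta$ to zero at its start, and write $p_0$ for the density there. The rotated density $\tilde p(\varphi)=p(\varphi+\vartheta)$ solves
$$\tilde p_\kappa=a^2\tilde p_{\varphi\varphi}+3aa_\varphi\tilde p_\varphi+(aa_\varphi)_\varphi\,\tilde p,\qquad a=\sin^2(\varphi+\vartheta).\tag{9}$$

*(a)* For $\lambda\ge1$ put
$$m=\exp\Big(\lambda\int_0^\kappa a^2d\kappa\Big),\qquad w=\partial_\varphi^k\tilde p,\qquad N=\int mw^2 .$$
During a step, $m\ge1$ and $|m_\varphi|\le C\lambda m$. Differentiate (9) $k$ times and integrate by parts once. The terms containing $ww_\varphi$ are at most $C\int m(\lambda a+1)|w|\,|aw_\varphi|$. Hence
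$$N_\kappa\le-\int ma^2w_\varphi^2+C\lambda^2\int ma^2w^2+CN+C_\lambda\|\tilde p\|_{H^{k-1}}^2,$$
with $C$ independent of $\lambda$. Another integration by parts gives
$$\int ma^2w^2\le C_\lambda\|\tilde p\|_{H^{k-1}}\Big(\|\sqrt m\,aw_\varphi\|_{L^2}+\sqrt N\Big).$$
Since $\tilde p$ is positive with mean one, $\|\tilde p\|_{H^{k-1}}^2\le\varepsilon N+C_\varepsilon$ for every $\varepsilon>0$. Together these give
$$N_\kappa\le CN+C_\lambda,\tag{10}$$
with $C$ still independent of $\lambda$. In particular, $\|p\|_{H^k}\le C\|p_0\|_{H^k}$ throughout the step.

At the end of the step, let $\varphi_*$ minimize $m$. The inequality $|\sin(\varphi-\varphi_*)|\le|\sin(\varphi+\vartheta)|+|\sin(\varphi_*+\vartheta)|$ gives
$$m\ge\exp\big(\lambda\sin^4(\varphi-\varphi_*)/16\big).$$
So the noise has smoothed the density everywhere except possibly near $\varphi_*$, and we now stretch that neighbourhood.

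Fix a Möbius map $\mathsf M$, depending on $\varphi_*$ only through a rotation, with $\mathsf M_\varphi(\varphi_*)^{-2k-1}\le\varepsilon/2$. Then choose $\lambda$ so large that $\mathsf M_\varphi^{-2k-1}\le\varepsilon m$ everywhere. The image density satisfies
$$\|\mathsf M_*\tilde p\|_{H^k}^2\le2\int\mathsf M_\varphi^{-2k-1}w^2+C_\varepsilon\|\tilde p\|_{H^{k-1}}^2\le3\varepsilon N+C_\varepsilon .$$
Take $\varepsilon$ small and use (10). After a bounded change of frame, the next step then starts with norm at most
$$\tfrac12\|p_0\|_{H^k}+C_k .\tag{11}$$
Iteration proves (a). Steps cannot accumulate in finite time: on a compact time interval, the frames in which $p$ is bounded lie in a compact set.

*(b)* Use the steps of (a) with index $k+3$. Multiplying (8) by $\varphi$ and integrating over $(0,\pi)$ shows that, within a step, the elapsed $\tau$ equals $\vartheta+O(1)$. Hölder's inequality gives $1\ge\kappa\ge D_1\tau^3/\vartheta^2$. So each step has bounded length in both $\tau$ and $\vartheta$, say $\vartheta\le\vartheta_1$. Since $f$ is bounded by (a), $\kappa(\vartheta)$ is uniformly Lipschitz. Extend it by the value $1$ up to $\vartheta_1$, which only rotates the final density.

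We claim that this final density has a uniform positive lower bound. It equals $\mathbb E[\mathsf M_*p_0]$, where $\mathsf M$ is now the Möbius flow on $[0,\vartheta_1]$ of
$$dy=(y^2+1)\,d\vartheta+\sqrt2\,dB_{\kappa(\vartheta)},\qquad y=-\cot\varphi .$$
This flow depends continuously on the path $B\circ\kappa$, because $y-\sqrt2B_\kappa$ solves a Riccati equation. By Fatou's lemma, the final density at $\varphi$ is lower semicontinuous in $(\varphi,p_0,\kappa)$. These data lie in a compact set for uniform convergence, if we allow $p_0\ge0$. It therefore suffices to prove positivity for each choice of them.

Pick $\varphi_0$ with $p_0(\varphi_0)>0$. The support of $d\kappa$ is infinite. It thus contains a time at which neither the noiseless forward orbit of $\varphi_0$ nor the noiseless backward orbit of $\varphi$ is at the spike point. Let $B\circ\kappa$ be constant outside a short interval around that time. Inside it, let it move monotonically by the translation that joins the two orbits. As the interval shrinks, $\mathsf M^{-1}\varphi\to\varphi_0$. Paths near this one have positive probability, which proves the claim.

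By the maximum principle for (9), $\min p$ loses at most a fixed factor within a step. Thus $p$ is bounded below at all times, and
$$q=p^{-2}\Big(1-\frac{p_{\varphi\varphi}}{2p}+\frac{3p_\varphi^2}{4p^2}\Big),\qquad d\xi=p\,d\varphi,$$
is bounded in $C^k$. By (11), all bounds become independent of $P(0)$ after finitely many steps. ∎

### 3.3 Oscillations of finite amplitude

Put $X=Z/\sqrt\eta=(g\nu/I)^{1/2}$ and $s=\tau/\sqrt\eta$. Equation (6) becomes
$$X_{ss}=X^{-3}-X^{-1}-\beta X,\qquad \beta=\eta b,\qquad D=\mu X^{-4}.\tag{12}$$
For $\beta=0$ its energy is $\frac12X_s^2+\log X+\frac12(X^{-2}-1)$, which equals $\mathcal A$.

Suppose that $\mathcal A$ is bounded. Proposition 2(b), together with (4) and (5), bounds $b,b',c,c'$ and $c''$. For small frozen $\beta$, the orbits of (12) in this region are closed and surround a nondegenerate centre. Let $\mathcal J$ be the area enclosed by the orbit through $(X,X_s)$, let $\mathcal P$ be its period, and let $\langle\cdot\rangle$ be the average over it. These depend smoothly on $(X,X_s,\beta)$, also at the centre. At fixed $(X,X_s)$,
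$$\partial_\beta\mathcal J=G:=\tfrac12\mathcal P\,\big(X^2-\langle X^2\rangle\big).$$
By (5), therefore, $\mathcal J'=-\eta(6D+c)G$.

Let $G_1$, $G_2$ and $G_3$ be the zero-mean primitives, along the frozen flow $\Phi_s$, of $G$, $G_1$ and $6(DG-\langle DG\rangle)$ respectively. They are smooth; for example $G_1=\mathcal P^{-1}\int_0^{\mathcal P}s\,G\circ\Phi_s\,ds$. They vanish at the centre, so they are $O(\sqrt{\mathcal J})$. By reversibility $G_1$ and $G_3$ are odd in $X_s$, so $\partial_\beta G_1$ and $\partial_\beta G_3$ are also $O(\sqrt{\mathcal J})$. Differentiating
$$\tilde{\mathcal J}=\mathcal J+\eta^{3/2}(cG_1+G_3)-\eta^2c'G_2$$
now gives
$$\tilde{\mathcal J}'=3\mu\eta\,\mathcal P\,\big(\langle X^2\rangle\langle X^{-4}\rangle-\langle X^{-2}\rangle\big)+O\big(\eta^2\sqrt{\mathcal J}+\eta^3\big).\tag{13}$$
The bracket is minus the covariance of $X^2$ and $X^{-4}$. It is comparable to the variance of $X$, and hence to $\mathcal J$. Apart from the small parameter $\beta$, the shape has dropped out of the leading term.

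**Proof of Theorem 1.** After a transient, Proposition 2(b) bounds the shape by constants that depend only on the parameters and the band. By (12), $X_{ss}$ is then bounded. Since $X$ is bounded on a half-line, so are $X_s$ and $\mathcal A$, and (13) applies.

Suppose that $\tilde{\mathcal J}\ge C\eta^2$ at some later time, with $C$ large. Then (13) gives $\tilde{\mathcal J}'\ge c_0\eta\tilde{\mathcal J}$ from that time on, with $c_0>0$, which contradicts boundedness. So $\mathcal J=O(\eta^2)$. The centre lies at $X=1+O(\eta)$, and hence $X=1+O(\eta)$. ∎

**Proof of Theorem 2.** The value $\dot\nu(0)=2\nu(0)V(0)$ does not depend on $K$, so $\mathcal A(0)=E(0)+O(\eta)$. Stop the solution if $\mathcal A$ reaches $E(T)+1$. Until then (13) holds, and its right side equals $3\mu\eta\,\mathcal P\langle X^{-2}\rangle\Psi+O(\eta^2)$.

Next, $dt/d\tau=gX^{-2}/(\pi I)$. Subtracting a primitive of $X^{-2}-\langle X^{-2}\rangle$ gives
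$$t=\frac g{\pi I}\int\langle X^{-2}\rangle\,d\tau+O(\sqrt\eta)\qquad\text{for }\tau=O(1/\eta).$$
Finally, $d\mathcal J/dE=\mathcal P$ and $3\mu\eta\,\pi I/g=3\sigma^2/(2g\sqrt K)$. Gronwall's inequality in the variable $\eta\tau$ yields $\mathcal A=E(t/\sqrt K)+O(\eta)$. In particular, the solution is not stopped before $T\sqrt K$.

It remains to show that $T_*<\infty$. For later use we allow a parameter $Z_0\ge0$ and set
$$W(y)=y+\tfrac12(e^{-2y}-1)+Z_0^2(\cosh2y-1).$$
Let $h\ge1$, let $y_-<0<y_+$ solve $W=h$, and suppose that $Z_0e^{y_+}$ is bounded. Then $y_+=h+O(1)$ and $e^{-2y_-}\asymp h$. By convexity, $h-W\asymp y_+-y$ on $[0,y_+]$, and $h-W\asymp h\min(1,y-y_-)$ on $[y_-,0]$. Therefore
$$\int_{y_-}^{y_+}\frac{e^{jy}\,dy}{\sqrt{h-W}}\asymp\begin{cases}e^{jh},&j>0,\\ h^{(|j|-1)/2},&j<0.\end{cases}\tag{14}$$
With $Z_0=0$ and $X=e^y$, this gives $\Psi(E)\asymp Ee^{2E}$ for large $E$. ∎

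### 3.4 From finite amplitude to population bursts

We now prove Theorem 3. Constants may depend on the initial density. Write
$$u=q-1=\sum_n\hat u_ne^{2in\xi},\qquad \|u\|=\sum_n(1+n^2)|\hat u_n| .$$

#### 3.4.1 Large oscillations make the density nearly Lorentzian

**Lemma 3.** *Let $\varepsilon>0$. If $H$ is large enough, and $K$ is large depending on $H$, then $\|u\|\le\varepsilon$ at some time when $\mathcal A=H+o(1)$.*

*Proof.* Let $J(P)$ be the minimum of $\int p^3$ over all frames. A degenerating frame concentrates $p$. Hence, for densities bounded in $H^6$, the minimizing frames exist and lie in a compact set, and $J$ is continuous under uniform convergence. By Jensen's inequality $J\ge\pi$, with equality only for Lorentzians. By compactness there is $\delta>0$ such that $J<\pi+\delta$ implies $\|u\|\le\varepsilon$ for these densities.

Use the steps of Proposition 2(a) with $k=6$. Consider a sequence of steps with constants $\bar D\to0$ such that $\int(D-\bar D)\,d\tau=o(\bar D)$, uniformly over subintervals. The functions $f$ and $f_\vartheta=-p_\varphi(0)$ are bounded. So over one turn $\Delta\vartheta=\pi$, and for smooth periodic $G$,
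$$\int G\,d\kappa=\int Gf^2D\,d\tau=\bar D\Big(\int G(\vartheta)\,\tilde p(-\vartheta)^3d\vartheta+o(1)\Big).$$
During the turn $\tilde p$ changes by $o(1)$. By (9), a subsequence converges to a nonnegative solution of
$$p_\kappa=\Big(\int p^3\Big)^{-1}\int p(\zeta)^3L_\zeta p\;d\zeta .\tag{15}$$

Möbius maps satisfy $\sin^2(\mathsf M\varphi-\mathsf M\zeta)=\mathsf M_\varphi(\varphi)\,\mathsf M_\varphi(\zeta)\sin^2(\varphi-\zeta)$. It follows that (15) has the same form in every frame, up to a positive change of time. At a given instant, choose a minimizing frame. Its first variation gives $\int p^3e^{2i\varphi}=0$. After a rotation, $J_4=\int p^3e^{4i\varphi}$ is real. The $\zeta$-integral in (15) is then
$$\big(Bp_\varphi+\tfrac12B_\varphi p\big)_\varphi,\qquad B=\tfrac18(3J+J_4\cos4\varphi)>0 .$$
So the derivative of $\int p^3$ is a positive multiple of
$$-6\int Bp\,p_\varphi^2+\int B_{\varphi\varphi}\,p^3=-6\int Bp\,p_\varphi^2-2J_4^2 .$$
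Thus $J$ is nonincreasing along (15), and strictly decreasing away from the Lorentzians.

By compactness there are $\delta_1,\delta_2>0$ with the following property. Suppose a step starts with $J\ge\pi+\delta$, that $\bar D\le\delta_2$, and that $|\int(D-\bar D)d\tau|\le\delta_2\bar D$ on all its subintervals. Then the step lowers $J$ by at least $\delta_1$.

By Theorem 2, $\mathcal A$ reaches any large $H$. Take $\bar D=\mu M_{-4}(H)/M_0(H)\asymp He^{-H}$. By the averaging in Section 3.3, on bounded $\tau$-intervals after that time we have $\mathcal A=H+o(1)$ and $\int(D-\bar D)d\tau=o(1)$. For fixed $H$, each step has bounded $\tau$-length. Since $J$ is bounded, it falls below $\pi+\delta$ within a bounded number of steps. ∎

#### 3.4.2 Reference cycles

Let $Z_0\sim\sqrt\eta$ be the equilibrium of (6) with $b=1$. With $y=\log(Z/Z_0)$, put
$$h=\tfrac12Z'^2+W(y).$$
On bounded sets $h=\mathcal A+O(\eta)$. The *reference cycle* is the orbit of (6) with $b=1$ and energy $h$. Let $\ell$ be the maximum of $Z$ on it, $\mathcal T$ its period in $\tau$, and $\langle\cdot\rangle$ its $\tau$-average. For $h\ge1$ and bounded $\ell$, (14) and the bounds preceding it give
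$$\begin{gathered}\mathcal T\asymp\ell\asymp\sqrt\eta\,e^h,\qquad |ZZ'|\le C\ell,\qquad \langle Z^2\rangle\asymp\ell^2,\\ \oint Z^{-2}d\tau\asymp\eta^{-1/2},\qquad \langle D\rangle\asymp d:=he^{-h}.\end{gathered}\tag{16}$$

Define an angle $\chi$ by $\operatorname{sgn}(y)\sqrt W=\sqrt h\cos\chi$ and $Z'=-\sqrt{2h}\sin\chi$. In the variables $(h,\chi)$, equation (6) reads
$$h'=-u(0)ZZ',\qquad \chi'=\omega\,\big(1+u(0)Z^2\partial_hy\big),\qquad \omega=\frac{|W_y|}{Z\sqrt{2W}} .$$
At fixed $\chi$,
$$\partial_hy=\frac W{hW_y},\qquad -\partial_h\log\omega=\partial_hy+\frac1{2h}-\frac{WW_{yy}}{hW_y^2}.$$
Both are bounded, as one checks separately for $y\le-1$, $|y|\le1$ and $y\ge1$.

Hence, for small $\|u\|$, the energy $h$ changes by $O(\ell^2\sup\|u\|)$ over a true cycle. At equal angles, $Z$ and $d\tau/d\chi$ agree with their reference values to the same relative accuracy. In particular,
$$\int D\,d\tau\asymp\int d\;d\tau\asymp\sqrt\eta\,h=o(1)\quad\text{over each cycle.}\tag{17}$$

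We remove oscillating terms by *correctors*. Let $G(h,\chi)$ satisfy $|G|+|\partial_hG|\le\hat G$, and let $|\sin j\mathcal T|\asymp\mathcal T$. On the reference cycle, the periodic solution of $\alpha'+2ij\alpha=G$ is
$$\alpha(h,\chi)=\frac1{e^{2ij\mathcal T}-1}\int_0^{\mathcal T}e^{2ij\tau}G\,d\tau,$$
where the integral starts at angle $\chi$. Writing $d\tau=d\chi/\omega$ shows that $|\alpha|+|\partial_h\alpha|\le C\langle\hat G\rangle$. Along the true solution, therefore,
$$\alpha'+2ij\alpha=G+O\big(\ell\,\|u\|\,(\hat G+\langle\hat G\rangle)\big).\tag{18}$$
We keep $\mathcal T$ below $\pi/2$ by a fixed margin, so that $j=\pm1,\pm2$ are always allowed.

#### 3.4.3 Evolution of the shape

Suppose that $\|u\|$ is small. In the frame $(V,R)$ the density $p$ is then close to $1$. Any frame in which $p$ is bounded differs from this one by a bounded Möbius map. So Proposition 2(a) bounds $u$ in every Sobolev space, and interpolation gives
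$$\|u\|_{H^k}\le C_k\|u\|^{3/4}.\tag{19}$$
All solutions of $\psi_{\xi\xi}+q\psi=0$ are antiperiodic. Expanding the monodromy matrix to first order therefore gives $|\hat u_0|+|\hat u_{\pm1}|\le C\|u\|^2$.

Let $\Pi$ and $\Pi_3$ project onto the modes $|n|\ge2$ and $|n|\ge3$. By (19), the bracket in (4) equals $-6\cos4\xi+\mathcal L\Pi u+O(\|u\|^{3/2})$ in the norm $\|\cdot\|$, where
$$\begin{aligned}\mathcal Lu={}&\sin^4\!\xi\;u_{\xi\xi}+12\sin^3\!\xi\cos\xi\;u_\xi+6(\cos2\xi-\cos4\xi)\,u\\&+24\operatorname{Re}\Big(e^{4i\xi}\int_0^\xi u(x)\sin x\;e^{-ix}dx\Big).\end{aligned}$$
The integral comes from the variation of $\psi$, which solves $\delta\psi_{\xi\xi}+\delta\psi=-u\sin\xi$ with zero initial data.

On the range of $\Pi$, decompose $\mathcal L=\mathcal L_0+\mathcal K+\sum_{j=\pm1,\pm2}\mathcal L_j$. Here $\mathcal L_0$ multiplies mode $n$ by $-\frac32n^2\le-6$, and $\mathcal L_j$ shifts the index by $j$ with coefficients $O(n^2)$. The lower limit of the integral contributes
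$$\mathcal Ku=-6\operatorname{Re}\Big(e^{4i\xi}\sum_{|n|\ge2}\frac{\hat u_n}{n(n-1)}\Big),\qquad \|\mathcal Ku\|\le3\|u\| .$$

Let $\alpha_j=O(d)$ be the correctors for $G=D$, and put
$$\tilde u=\Pi u+6\operatorname{Re}(\alpha_2e^{4i\xi})-\sum_j\alpha_j\Pi\mathcal L_j\Pi u .$$
For small $d$ we have $d+\|\tilde u\|\asymp d+\|u\|$. Using $\partial_\xi\mathcal L_j=\mathcal L_j(\partial_\xi+2ij)$ with (18) and (19), we obtain
$$\tilde u_\tau+\tilde u_\xi=D(\mathcal L_0+\mathcal K)\tilde u+DQ+\operatorname{Re}(re^{4i\xi})+O\big((D+d)(d+\|u\|)^{3/2}\big).\tag{20}$$
Here $|r|\le C\ell(D+d)\|u\|$, and
$$Q=6\sum_j\alpha_j\Pi\mathcal L_j\cos4\xi-6(\mathcal L_0+\mathcal K)\operatorname{Re}(\alpha_2e^{4i\xi}).$$
Thus $Q=O(d)$, and it contains only the modes $2\le|n|\le4$. Summing over modes gives
$$\|\tilde u\|'\le-3D\|\tilde u\|+CDd+C(D+d)\big(\ell+\sqrt{d+\|u\|}\big)\big(d+\|\tilde u\|\big).\tag{21}$$

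The modes $|n|\ge3$ need a finer bound. Correctors with $j=3,4$ fail only near $\mathcal T=\pi/3$ and $\mathcal T=\pi/4$. Let $\Xi(\ell)\in[0,1]$ be a smooth cutoff that vanishes near these two resonances and equals $1$ away from them. For $|n|=3,4$, let $\gamma_n=O(d^2)$ be the corrector with $j=n$ and $G=\Xi D\hat Q_n$. Put
$$U=\Big\|\Pi_3\tilde u-\sum_{|n|=3,4}\gamma_ne^{2in\xi}\Big\| .$$
The terms $\mathcal K\tilde u$ and $r$ in (20) affect only the modes $\pm2$. So whenever $\|u\|=O(d)$,
$$U'\le-DU+C(1-\Xi)Dd+C_\Xi(D+d)\,d^{3/2},\tag{22}$$
where $C$ does not depend on $\Xi$.

#### 3.4.4 Growth of the bursts

Let $w_1-4iw$, with $w$ and $w_1$ real, be the corrector with $j=2$ and $G=Z^2$. On the reference cycle, $w'=w_1$ and $w''+16w=Z^2$. Periodicity gives $w_1=O(\ell^3)$ and $16w=\langle Z^2\rangle+O(\ell^4)$. Define
$$\tilde h=h+\tfrac12\big[u(0)(Z^2-16w)+cw_1\big]=h+O(\ell^2\|u\|).$$
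By (5) and (18),
$$\tilde h'=3D(16w-Z^2)-\tfrac12\varpi w_1+O(\ell^3\|u\|^2),\qquad \varpi=u_{\xi\xi}(0)+16u(0).$$
The modes $\pm2$ cancel in $\varpi$. If $\|u\|=O(d)$, then $|\varpi|\le CU+C_\Xi d^{3/2}$, and the gain over one cycle is
$$\Delta\tilde h=\mathcal T\Big[F+O\big(\ell^3\sup|\varpi|+\ell^3d^2\big)\Big],\qquad F=3\langle D(16w-Z^2)\rangle .\tag{23}$$

**Lemma 4.** *As $\eta\to0$, locally uniformly in $\ell>0$, the period $\mathcal T$ tends to a function $\mathcal T_0(\ell)$ that increases strictly from $0$ to $\pi$. The duration of the cycle in $t$ is $(1+o(1))/\nu_0$. Where $\mathcal T_0<\pi/2$, the ratio $F/\langle D\rangle$ has a continuous positive limit.*

*Proof.* The cycle converges to the solution of $Z''+Z+1/Z=0$ with $Z(0)=\ell$ and $Z'(0)=0$, taken between its two zeros. Thus
$$\mathcal T_0(\ell)=2\int_0^1\big(1-x^2-2\ell^{-2}\log x\big)^{-1/2}dx,$$
which has the stated properties. For the duration, substitute $x=e^{-y}/\sqrt{2h}$. Then $W/h\to x^2$, and
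$$\oint\frac{d\tau}{Z^2}=\frac2{Z_0}\int\frac{dx}{\sqrt{1-W/h}}=\frac{\pi+o(1)}{\sqrt\eta}.$$
The bounds preceding (14) justify both limits. Since $\nu_0=\Lambda\sqrt\eta/\pi$, the claim about the duration follows.

Where $Z$ is bounded below, $D=O(\eta^2)=o(d)$. So the weight $D\,d\tau$ concentrates at the minimum of $Z$. The periodic Green function of $w''+16w$ then gives
$$\frac F{\langle D\rangle}\to\frac{12}{\sin2\mathcal T_0}\int_0^{\mathcal T_0/2}Z^2\cos4\tau\,d\tau .\tag{24}$$

To find the sign, put $z=-(Z^2)'$. This function is positive on $(0,\mathcal T_0/2)$ and vanishes at both ends. The limiting equation gives $z''+4z=-2z/Z^2<0$. Hence the Wronskian of $z$ and $\sin2\tau$ is monotone, and $z/\sin2\tau$ decreases strictly to zero. Two integrations by parts give
$$\int_0^{\mathcal T_0/2}Z^2\cos4\tau\,d\tau=\frac14\int_0^{\mathcal T_0/2}z\sin4\tau\,d\tau=-\frac1{12}\int_0^{\mathcal T_0/2}\sin^32\tau\;d\Big(\frac z{\sin2\tau}\Big)>0 .\qquad∎$$

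**Proof of Theorem 3.** Let $\theta<1/2$, and define $\ell_1$ by $\mathcal T_0(\ell_1)=\pi\theta$. The case $\theta=1/2$ then follows by a diagonal argument. Choose $\ell_0<\ell_1$ and $\varepsilon$ small, and then $H$ large. Start at the time given by Lemma 3.

*First stage: $\ell\le\ell_0$.* Here there are no resonances, and $\Xi=1$. The factor $\ell+\sqrt{d+\|u\|}$ in (21) is small. By (17), Gronwall's inequality absorbs the resulting growth into the damping. So $\|u\|$ stays small, and it falls below $Cd$ in a bounded $\tau$-time, during which $h=H+o(1)$. The constant $C$ does not depend on $H$ or $\ell_0$. Since $|d'|/d\le|h'|\le C\ell\|u\|$, the same argument applied to $\|\tilde u\|/d$ keeps $\|u\|=O(d)$ as long as $h\ge H-1$ and $\ell\le\ell_0$.

By (16), $\langle DZ^2\rangle\asymp d\ell^2/(he^{2h})$. Hence
$$F=3\langle D\rangle\langle Z^2\rangle-3\langle DZ^2\rangle+O(d\ell^4)\asymp d\ell^2 .$$
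The errors inside the bracket of (23) are $O(d\ell^3)$. So each cycle raises $\tilde h$ by an amount comparable to $d\ell^3\asymp\eta^{3/2}he^{2h}$, and it lasts a time comparable to $\sqrt\eta$. Consequently $h$ stays above $H-1$, and $\ell$ reaches $\ell_0$ after a further time at most $Ce^{-2H}\sqrt K$.

While $\eta^{1/4}\le\ell\le\ell_0$, we have $d\to0$ uniformly. Also $\int D\,d\tau\to\infty$ over this range, because the increase of $h$ diverges. Applying (22) to $U/d$ shows that $U=o(d)$ at the end of the stage.

*Second stage: from $\ell_0$ to $\ell_1$.* Constants may now depend on $\ell_0$ and $\ell_1$. On $[\ell_0/2,\ell_1]$, the energy $h$ ranges over an interval of bounded length and $d\asymp\sqrt\eta\log(1/\eta)$. Lemma 4 gives $F\ge c_1d$ with $c_1>0$.

Measure time by $\Sigma=\int d\;d\tau$ from the start of this stage. Fix $\Sigma_1$ so that $c_1\Sigma_1/4$ exceeds the length of that energy interval. For $\Sigma\le\Sigma_1$, (21) and Gronwall's inequality give $\|u\|=O(d)$.

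Choose $\varepsilon_1$ so small that, while $U\le\varepsilon_1d$, (23) gives $\Delta\tilde h\ge c_1\mathcal Td/2$. Choose $\Xi$ equal to $1$ outside two $\ell$-intervals of length $\delta$. Since $\tilde h=h+o(1)$ increases at this rate, the cycles with $\Xi\ne1$ contribute at most $C\delta+o(1)$ to $\int D\,d\tau$. Then (22) gives $U\le(C\delta+o(1))\,d$. For small $\delta$ and large $K$, the condition $U\le\varepsilon_1d$ therefore never fails.

It follows that $\ell$ reaches $\ell_1$ before $\Sigma=\Sigma_1$. This takes $O(1/d)$ cycles, which is a time $o(1)$.

The last complete cycle has $\ell=\ell_1+o(1)$. It contains $\mathcal T_0(\ell_1)/\pi+o(1)=\theta+o(1)$ spikes per neuron, and by Lemma 4 it lasts $(1+o(1))/\nu_0$. By Theorem 2, its starting time satisfies
$$t_K/\sqrt K=E^{-1}(H)+O(e^{-2H})+o(1).$$
Letting $H\to\infty$ gives $t_K/\sqrt K\to T_*$. ∎

## 4 Discussion

### 4.1 Solutions with bounded rate

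Bi et al. (2021) identify balance by an input current $A$ that stays finite as $K$ grows. By Theorem 1, a rate confined forever to a fixed positive band already forces this property at large times. The theorem does not assert convergence to the stationary state, since it allows oscillations of size $K^{-1/2}$. That order cannot be improved in general, because the stationary current has a nonzero limit except at one value of the drive (di Volo et al., 2022).

Lemma 1 and Proposition 2 make no use of the feedback law (2). They apply to each population of a homogeneous E-I network with arbitrary couplings. While all rates stay in a fixed positive band, Gaussian fluctuations alter the neural mass equations only through the bounded factor $b$ in (3).

### 4.2 Coherent dynamics

The growth has a simple origin. The noise acts on the shape with strength $D=\mathcal D/(\pi\nu)^3$, which is largest when the rate is lowest. Through (5), this modulates $b$ with the phase that feeds the oscillation. The gain is a covariance of fixed sign, so it cannot saturate at any finite amplitude. The proof of Theorem 1 accordingly works for any smooth positive law $\mathcal D(\nu)$ for which $\mathcal D/\nu^3$ has negative derivative. This includes added external white noise.

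The gain (24) changes sign when the number of spikes per neuron and cycle passes $1/2$. This is consistent with Goldobin et al. (2025), who found a collective frequency at least twice the mean firing rate in all their simulations.

### 4.3 Future developments

Theorem 3 shows that the bursting regime is reached, but not that the solution remains in it. The theorems also leave out finite networks, shot noise, unequal E and I parameters, and distributed in-degrees. The last restriction matters. In the inhibitory neural mass model, Lorentzian in-degrees add a damping of order one, whereas the growth rate in Theorem 2 is of order $K^{-1/2}$. For unequal populations the shape bounds remain available. The difficulty there is that the fast dynamics is four-dimensional and has no evident analogue of the action $\mathcal J$.

## References

Arnold, V. I. (1989). *Mathematical Methods of Classical Mechanics*, 2nd ed. Springer.

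Bi, H., di Volo, M., and Torcini, A. (2021). Asynchronous and coherent dynamics in balanced excitatory-inhibitory spiking networks. arXiv:2108.13666.

Brunel, N. (2000). *J. Comput. Neurosci.* 8, 183.

Carrillo, J. A., Dou, X., Roux, P., and Zhou, Z. (2024). Classical solutions of a mean field system for pulse-coupled oscillators: long time asymptotics versus blowup. arXiv preprint.

di Volo, M., and Torcini, A. (2018). *Phys. Rev. Lett.* 121, 128301.

di Volo, M., Segneri, M., Goldobin, D. S., Politi, A., and Torcini, A. (2022). *Chaos* 32, 023120.

Fourcaud-Trocmé, N., Hansel, D., van Vreeswijk, C., and Brunel, N. (2003). *J. Neurosci.* 23, 11628.

Goldobin, D. S., di Volo, M., and Torcini, A. (2021). *Phys. Rev. Lett.* 127, 038301.

Goldobin, D. S., di Volo, M., and Torcini, A. (2024). *Phys. Rev. Lett.* 133, 238401.

Goldobin, D. S., Ageeva, M. V., di Volo, M., Tixidre, F., and Torcini, A. (2025). Synaptic shot-noise triggers fast and slow global oscillations in balanced neural networks. arXiv:2505.22373.

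Lasota, A., and Yorke, J. A. (1973). *Trans. Amer. Math. Soc.* 186, 481.

Marvel, S. A., Mirollo, R. E., and Strogatz, S. H. (2009). *Chaos* 19, 043104.

Montbrió, E., Pazó, D., and Roxin, A. (2015). *Phys. Rev. X* 5, 021028.

Ratas, I., and Pyragas, K. (2019). *Phys. Rev. E* 100, 052211.

Stroock, D. W., and Varadhan, S. R. S. (1972). *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* 3, 333.

van Vreeswijk, C., and Sompolinsky, H. (1996). *Science* 274, 1724.
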